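# Mutual Capture and Emergent Shape of Guided Bugs in Cyclic Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cyclic pursuit of $n$ unit-speed "bugs" in the plane ends, with and without a broadcast velocity signal detected by some of them. We prove an analogue of the Gage–Hamilton–Grayson theorem. Sufficiently many bugs, equally spaced along any smooth simple closed curve, all capture their prey at the same instant, and their polygon converges in shape to the regular $n$-gon. The capture remains mutual under every time-varying signal of magnitude at most $c/n^2$, whichever agents detect it, and the final shape error is at most a constant times $n^2$ times that magnitude. A signal of magnitude $C/n^2$ detected by one agent can destroy mutuality. Here $c$ and $C$ depend on the curve.

Without a signal we also treat convex polygons with arbitrary spacing. Every convex polygon ends in mutual capture, which settles a question left open by Behroozi and Gagnon in 1979. It becomes regular if its longest side is below a universal fraction of its inradius. In contrast, for every $n\ge3$, all sufficiently thin convex $n$-gons flatten.

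## Symbols and Abbreviations

- $p_i$ – position of agent $i$ in $\mathbb R^2$, with indices modulo $n$
- $d_i=|p_{i+1}-p_i|$, $\ u_i=(p_{i+1}-p_i)/d_i$ – distance and bearing to the prey
- $\phi_i$ – heading, $u_i=(\cos\phi_i,\sin\phi_i)$
- $\theta_i=\phi_{i+1}-\phi_i$ – exterior angle
- $U_c$, $b_i$ – broadcast signal and detection flag
- $L$, $A$, $D$ – perimeter, area and longest side of the polygon
- $T$ – time of the first capture
- $q=2\pi/n$
- $\langle f\rangle$ – average of $f_1,\dots,f_n$
- $\|f\|=\langle f^2\rangle^{1/2}$, $\ \|f\|_\infty=\max|f_i|$, $\ \nabla f_i=(f_{i+1}-f_i)/q$
- $c$, $C$ – positive constants that may change from line to line

## 1 Introduction

In the guided bugs model of Segall and Bruckstein [15], each of $n\ge3$ agents runs at unit speed towards the next one. An agent that detects the broadcast signal adds it to its velocity:
$$\dot p_i=u_i+b_i(t)U_c(t),\qquad b_i(t)\in\{0,1\}.\tag{1}$$
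We allow any bounded measurable $U_c$ and any measurable $b_i$, so statements about all detection patterns include random ones. Equation (1) determines the motion until the first time $T$ at which some $d_i$ vanishes. The capture is *mutual* if $T<\infty$ and all the $d_i$ vanish at $T$.

Only differences of drifts affect the shape. We measure them by
$$\mu=n^2\sup_{i,t}|(b_{i+1}-b_i)U_c|\le n^2\sup_t|U_c|.$$
Thus $\mu=0$ if there is no signal, or if all agents detect it. We ask when the capture is mutual, and what formation the agents approach as they gather.

### 1.1 Literature survey and our contribution

#### 1.1.1 Mutual capture

Unguided bugs gather in finite time [3, 12]. Klamkin and Newman [11] proved that three non-collinear bugs capture mutually. Behroozi and Gagnon [2] proved this for convex quadrilaterals and obtained partial results for larger convex polygons. The case $n>4$ is recorded as conjectural in [15]. Richardson [12] showed that non-mutual captures occur only for a null set of initial positions. We prove mutual capture for every convex polygon.

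Segall and Bruckstein [15] proved that guided bugs gather when $|U_c|<1/(2n^2)$, allowing premature captures along the way. For equally spaced agents on a smooth simple closed curve, we show that $n^{-2}$ is the exact order of the signal magnitude up to which mutual capture is guaranteed.

#### 1.1.2 Emergent shape

Richardson [13] proved that the regular $n$-gon is locally stable for $n\ge7$, and that non-equilateral triangles degenerate. Chapman, Lottes and Trefethen [4] analyzed the flattening of four bugs starting on a rectangle. See also [1] on the evolution of shapes.

Gekhtman [9] observed that simulations with many bugs resemble the curve shortening flow. By the theorems of Gage–Hamilton [8] and Grayson [10], that flow shrinks every smooth simple closed curve to a round point. A linear rendezvous rule modelled on it is studied in [16].

We know of no earlier proof that bugs starting far from the regular polygon converge to it. A continuum limit alone would not give this. The number $n$ stays fixed while the polygon shrinks through infinitely many scales, and the spacing of the agents must become uniform too.

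Besides [8, 10], we use Gage's isoperimetric inequality [6, 7]. Our curvature bound is a discrete adaptation of Tso's quotient [17], with a cutoff in the manner of Ecker and Huisken [5].

### 1.2 Paper outline and main results

- Section 2 treats guided bugs. We find a neighbourhood of the regular polygon, of size independent of $n$, that traps the shape when $n$ is large and $\mu$ is small. Many equally spaced agents on a smooth simple closed curve enter it. This gives mutual capture, the emergent shape and the sharp order $n^{-2}$ (Theorem 2.2).
- Section 3 treats convex polygons with $\mu=0$. The capture is always mutual (Theorem 3.1). Polygons whose sides are short compared with their inradius become regular (Theorem 3.4). Sufficiently thin polygons flatten (Theorem 3.5).
- The Appendix states the facts about curves that we use.

## 2 Bugs with external input

### 2.1 Shape equations

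All our initial polygons turn once, and after a reflection they turn counterclockwise. We choose the headings continuously in time, with $\phi_{i+n}=\phi_i+2\pi$. With $w_i=(b_{i+1}-b_i)U_c$, equation (1) gives
$$\dot d_i=-(1-\cos\theta_i)+w_i\cdot u_i,\qquad \dot\phi_i=\frac{\sin\theta_i+u_i\times w_i}{d_i}.\tag{2}$$

Define the normalized sides, angles and curvatures, and their deviations, by
$$\ell_i=\frac{nd_i}{L},\quad a_i=\frac{\theta_i}{q},\quad k_i=\frac{a_i}{\ell_i},\qquad x_i=k_i-1,\quad y_i=\ell_i-1 .$$
Then $\langle\ell\rangle=\langle a\rangle=1$. The *shape error* is
$$E=\big(\|x\|^2+\|y\|_\infty^2\big)^{1/2}.$$
It vanishes exactly at the regular $n$-gon. If $E\le1$, summing the sides shows that the polygon, scaled to unit perimeter, is within $CE$ of a regular $n$-gon, vertex by vertex.

Introduce a new time by $d\tau=n(1-\cos q)\,dt/L$, and write a prime for $d/d\tau$. Put $\Omega=\cot(q/2)$, so that $q\Omega=2+O(q^2)$. Then (2) becomes
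$$\ell_i'=-m_i+\langle m\rangle\ell_i,\qquad (\log L)'=-\langle m\rangle,\qquad a'=\Omega\,\nabla(k+e),\tag{3}$$
where
$$m_i=\frac{1-\cos\theta_i-w_i\cdot u_i}{1-\cos q}=a_i^2+r_i,\qquad k_i+e_i=\frac{\sin\theta_i+u_i\times w_i}{\ell_i\sin q}.$$
Both $\sin\theta/\theta$ and $(1-\cos\theta)/\theta^2$ are Lipschitz functions of $\theta^2$. Hence, when $\ell_i\ge1/2$,
$$|r_i|\le C\big(q^2a_i^2|a_i^2-1|+\mu\big),\qquad \Omega|e_i|\le C\big(q|k_i||a_i^2-1|+\mu\big).\tag{4}$$

We will use the following elementary inequalities for periodic sequences. The last one is summation by parts.
$$q\|f\|_\infty^2\le2\pi\|f\|^2,\qquad \|f\|_\infty^2\le\|f\|^2+4\pi\|f\|\|\nabla f\|,\tag{5}$$
$$2\Omega\langle f\,\nabla(f+e)\rangle\le-q\Omega\|\nabla f\|^2+2\Omega\|e\|\|\nabla f\|.\tag{6}$$
Differential inequalities are understood almost everywhere.

### 2.2 Behaviour near the regular polygon

**Lemma 2.1.** There are absolute constants $n_0,\eta_0,c,C>0$ with the following property. Suppose $n\ge n_0$, $\mu\le\eta_0$ and $E(\tau_0)\le\eta_0$. Then the capture is mutual, $\tau\to\infty$ as $t\to T$, and for all $\tau\ge\tau_0$,
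$$E(\tau)\le C\big(e^{-c(\tau-\tau_0)}E(\tau_0)+\mu\big),\qquad \tfrac12\le\langle m\rangle\le2 .$$

*Proof.* We work while $E\le\eta$, where $\eta\le1/2$ is a small absolute constant. Put
$$G=\|\nabla x\|+\|x\|+\|y\|,\qquad S_i=x_i^2+y_i^2 .$$
By (5), $\|x\|_\infty\le CG$ and $q\|x\|_\infty^2\le C$. In particular $\|S\|\le C\eta G$. We have
$$a_i^2=1+2x_i+2y_i+O(S_i),\qquad \langle a^2\rangle=1+\|a-1\|^2=1+O(\langle S\rangle).$$
So (4) gives
$$|r_i|\le C\big(q(|x_i|+|y_i|+S_i)+\mu\big),\qquad \Omega\|e\|\le C(\sqrt q\,G+\mu),$$
and (3) gives
$$y_i'=-2x_i-y_i+R_i,\qquad |R_i|\le C\big(S_i+\langle S\rangle+|r_i|+\langle|r|\rangle\big).\tag{7}$$
Thus $\|R\|\le C((\eta+q)G+\mu)$.

*A Lyapunov function.* Let
$$V=\Big\langle\frac{a^2}{\ell}+\frac1{2\ell}\Big\rangle-\frac32=\langle\ell x^2\rangle+\frac12\Big\langle\frac{y^2}{\ell}\Big\rangle .$$
Since $\langle a'\rangle=\langle y'\rangle=0$,
$$V'=2\langle xa'\rangle-\Big\langle\Big(k^2+\frac1{2\ell^2}-\frac32\Big)y'\Big\rangle .$$
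The factor in parentheses equals $2x-y+O(S)$. The leading terms in $xy$ therefore cancel, and (6), (7) yield
$$V'\le-2\|\nabla x\|^2+4\|x\|^2-\|y\|^2+C(\eta+\sqrt q)G^2+C\mu G.\tag{8}$$

*Closure removes the unstable modes.* Write $\phi_j=\phi_0+jq+\xi_j$. Then $\xi$ is periodic, $\nabla\xi=a-1$, and $\|\xi\|_\infty\le2\pi\|a-1\|\le C\min(\eta,G)$. Put $\hat f=\langle f_je^{\mathrm ijq}\rangle$. The closure condition $\sum\ell_je^{\mathrm i\phi_j}=0$ gives $\hat y+\mathrm i\hat\xi=O(\eta G)$. Also
$$\hat a=\frac{e^{-\mathrm iq}-1}{q}\,\hat\xi=-\mathrm i\hat\xi+O(qG).$$
Since $a-\ell=x+xy$, we get $\hat x=O((\eta+q)G)$ and $\langle x\rangle=O(\eta G)$. On Fourier modes other than $0,\pm1$, the multiplier of $\nabla$ has modulus at least $2\sin q/q$. Hence
$$4\|x\|^2\le\|\nabla x\|^2+C(\eta+q)G^2 .$$
For small $\eta$ and $q$, (8) now gives $V'\le-G^2/10+C\mu^2$.

*The individual sides.* Let $Y=\|y\|_\infty\le\eta$. We have $\|R\|_\infty\le C(G^2+Y^2+q(G+Y)+\mu)$. Evaluating (7) at a maximizing index gives
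$$(Y^2)'\le-Y^2+C(G^2+\mu^2).$$
For a small absolute $\beta>0$, the function $W=V+\beta Y^2$ is therefore comparable to $E^2$ and satisfies $W'\le-cW+C\mu^2$.

If $\eta_0$ is small compared with $\eta$, then $E$ never reaches $\eta$, and the bound on $E$ follows. Also $\langle m\rangle=1+O(\eta^2+q+\mu)$. So $L$ decays exponentially in $\tau$ while all $\ell_i\ge1/2$. No capture occurs at finite $\tau$, the value $\tau=\infty$ corresponds to a finite $t$, and all sides vanish at that time. ∎

### 2.3 Agents starting on a simple closed curve

**Theorem 2.2.** Let $\Gamma$ be a smooth simple closed plane curve. There are $n_\Gamma,c_\Gamma,C_\Gamma>0$ such that the following holds whenever $n\ge n_\Gamma$ agents start in order along $\Gamma$, equally spaced in arc length.

**(a)** For every signal and detection pattern with $\mu\le c_\Gamma$, the capture is mutual and
$$\limsup_{t\to T}E\le C\mu,$$
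where $C$ is absolute. In particular, if $\mu=0$, the shape converges to the regular $n$-gon.

**(b)** Let $\mathcal L(\hat t)$, $0\le\hat t<\hat T$, be the length of $\Gamma$ under the curve shortening flow. If $\mu=0$, then
$$\lim_{n\to\infty}\frac Tn=2\int_0^{\hat T}\frac{d\hat t}{\mathcal L(\hat t)} .$$

**(c)** There is a signal of magnitude $C_\Gamma/n^2$, detected by agent 1 alone, for which $T<\infty$ and the capture is not mutual.

*Proof.* **(a)** Let $\kappa(s,\tau)$ be the curvature of the curve shortening flow of $\Gamma$, normalized to length $2\pi$ as in Appendix A.1. Let $s=0$ be the initial position of agent $0$. Then
$$\kappa_\tau=\kappa_{ss}+(v\kappa)_s,\qquad v_s=\kappa^2-M,\qquad M=\frac1{2\pi}\int_0^{2\pi}\kappa^2ds,\tag{9}$$
and $\kappa\to1$ uniformly. Fix $\tau_*$ with $|\kappa(\cdot,\tau_*)-1|\le\eta_0/2$. Until Lemma 2.1 is applied, constants may depend on $\Gamma$ and $\tau_*$.

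We compare the agents with points that run rapidly around this curve. Define
$$s_0(0)=0,\qquad s_0'=\Omega-v(s_0,\tau),\qquad s_{i+1}=s_i+q\ell_i,$$
and put
$$\kappa_i=\kappa(s_i,\tau),\qquad z_i=k_i-\kappa_i,\qquad H=\|z\|+\|y\|_\infty+q+\mu .$$
Taylor's formula gives $H(0)\le C(q+\mu)$. We work while $\tau\le\tau_*$ and $H\le1/2$. Functions of $s$ are evaluated at $s_i$.

By (5), $qz_i^2\le C$. So (4) gives $|r_i|\le C(H+z_i^2)$ and $\Omega|e_i|\le C(H+|z_i|)$. It follows that $m_i=\kappa_i^2+O(H+|z_i|+z_i^2)$. Comparing sums with integrals, we obtain in turn
$$\langle m\rangle=M+O(H),\qquad \ell_i'=-v_s+O(H+|z_i|+z_i^2),\qquad s_i'=\Omega-v+O(H).\tag{10}$$

Taylor's formula also gives $\Omega\nabla\kappa_i=\Omega\ell_i\kappa_s+\kappa_{ss}+O(H)$. Substitute these expressions in
$$\ell_iz_i'=a_i'-k_i\ell_i'-\ell_i(\kappa_\tau+\kappa_ss_i').$$
The two large terms $\Omega\ell_i\kappa_s$ cancel. The terms of order one cancel by (9). What remains is
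$$\ell_iz_i'=\Omega\nabla(z+e)_i+O(H+|z_i|+|z_i|^3).$$
By (5), $\langle z^4\rangle\le\|z\|_\infty^2\le CH(H+\|\nabla z\|)$. So (6) and (10) give
$$\langle\ell z^2\rangle'\le-q\Omega\|\nabla z\|^2+CH(H+\|\nabla z\|)\le-\|\nabla z\|^2+CH^2.\tag{11}$$

The term $-v_s$ in $\ell_i'$ is not small, but it oscillates. To remove it, put $\tilde y_i=y_i+v(s_i,\tau)/\Omega$. By (10), $\tilde y_i'=O(H+|z_i|+z_i^2)$. Hence
$$(\|\tilde y\|_\infty^2)'\le C(H^2+\|z\|_\infty^2)\le\|\nabla z\|^2+CH^2.\tag{12}$$

The function $F=\langle\ell z^2\rangle+\|\tilde y\|_\infty^2+(q+\mu)^2$ is comparable to $H^2$. Adding (11) and (12) gives $F'\le CF$. For small $q+\mu$ we conclude that
$$H\le C(q+\mu)\quad\text{on }[0,\tau_*].\tag{13}$$
No capture occurs on this interval, since $\ell_i\ge1/2$ and $\log L$ is bounded. Taking $q+\mu$ smaller if necessary, $E(\tau_*)\le\eta_0$. Lemma 2.1 completes the proof.

**(b)** Estimate (13) holds on any bounded interval of $\tau$. Since $(\log\mathcal L)'=-M$, (10) shows that $L(\tau)\to\mathcal L$ at each $\tau$ as $n\to\infty$. Lemma 2.1 gives $(\log L)'\le-1/2$ after $\tau_*$. By dominated convergence,
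$$\frac Tn=\frac{1}{n^2(1-\cos q)}\int_0^\infty L\,d\tau\ \longrightarrow\ \frac1{2\pi^2}\int_0^\infty\mathcal L\,d\tau=2\int_0^{\hat T}\frac{d\hat t}{\mathcal L}.$$

**(c)** Put the origin at the centre of a disc of radius $\rho$ enclosed by $\Gamma$. Let $\delta=\mathcal L(0)/n$ and $\varepsilon=8\delta^2/\rho^2$. For large $n$ we have $\varepsilon\le1$. Let agent 1 alone detect $U_c(t)=\varepsilon u_1(t)$.

Then $\dot d_1\le-\varepsilon$, and $\dot d_i\le\varepsilon$ for all $i$. So $T\le\delta/\varepsilon$, and all $d_i\le2\delta$ up to time $T$.

If agent $i$ is nearest to the origin, then $|p_{i+1}|\ge|p_i|$ gives $2p_i\cdot u_i\ge-d_i$. Every agent moves along $u_i$ with speed at most 2. Hence
$$\min_i|p_i|^2\ge\rho^2-4\delta t\ge\rho^2/2\qquad(t\le T).$$
For large $n$, no side can therefore touch the origin. The polygon still winds around the origin at time $T$, so it is not a point. ∎

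**Remark 2.1.** Part (c) concerns mutuality only. It does not say that the agents fail to gather.

## 3 Convex pursuit without external input

Throughout this section $\mu=0$. Passing to a moving frame, we take $U_c=0$. The initial polygon is *convex*: all $d_i>0$, all $\theta_i\in[0,\pi)$, and $\sum\theta_i=2\pi$. Put
$$\omega_i=\frac{\sin\theta_i}{d_i}=\dot\phi_i,\qquad \gamma_i=\frac{1-\cos\theta_i}{d_i}.$$
Direct differentiation gives
$$\frac{d}{dt}\log d_i=-\tan\frac{\theta_i}2\,\dot\phi_i,\qquad \frac d{dt}\frac1{d_i}=\frac{\omega_i^2+\gamma_i^2}{2},\qquad \dot A=-\frac12\sum d_i^2\dot\phi_i,\tag{14}$$
$$\dot\omega_i=\frac{\cos\theta_i}{d_i}(\omega_{i+1}-\omega_i)+\gamma_i\omega_i,\qquad \dot\gamma_i=\omega_i(\omega_{i+1}-\omega_i)+\gamma_i^2.\tag{15}$$

### 3.1 Mutual capture

**Theorem 3.1.** For every $n\ge3$ and every convex initial polygon, all $\theta_i\in(0,\pi)$ for $0<t<T$, and the capture is mutual.

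*Proof.* While all $|\theta_i|<\pi$, we have $\dot\theta_i=c_{i+1}\theta_{i+1}-c_i\theta_i$ with $c_i=\sin\theta_i/(\theta_id_i)>0$. So all angles become positive at once and stay positive.

Let $t_*$ be the first time at which an angle reaches $\pi$ or a side vanishes. It is finite, because $\dot L\le-(1-\cos q)$ until then. Suppose that some side survives at $t_*$.

The heading of that side is bounded. All headings are then bounded and increasing, so they have limits at $t_*$. A surviving side $k$ has $\theta_k(t_*)>0$, since $\dot\theta_k\ge-\theta_k/d_k$. A vanishing side $j$ has $\theta_j(t_*)=\pi$, by the first identity in (14).

Choose $j$ with $\theta_j(t_*)=\pi$, taking a vanishing side if there is one. At $t_*$,
$$\phi_{j+1}\le\phi_{j+2}\le\dots\le\phi_{j+n}=\phi_{j+1}+\pi .$$
Since $\sum d_ku_k=0$, every surviving side has one of the two extreme headings, and both occur.

If side $j$ vanishes, a surviving side $k$ with the larger heading has $\theta_k(t_*)=0$. If no side vanishes, then $n\ge3$ headings take only two values, and again some $\theta_k(t_*)=0$. Both cases are contradictions. So all sides vanish at $t_*=T$. ∎

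### 3.2 Emergence of the regular polygon

Let $K(t)$ be the region bounded by the polygon. These regions are nested, and each $d_i$ decreases. Starting slightly later, we may assume that all $\omega_i>0$.

Write $\nu(\psi)=(\sin\psi,-\cos\psi)$ for the outer normal belonging to heading $\psi$, and $h_K(\psi)=\max_{p\in K}p\cdot\nu(\psi)$ for the support function. Put
$$h_i=p_i\cdot\nu(\phi_i)=h_K(\phi_i),\qquad Q=\sum d_i^2,\qquad \sigma=\frac{DL}{A}.$$
Note that $Q/A\le\sigma$. If $r$ is the inradius, then $A\ge rL/2$, so $\sigma\le2D/r$.

We average over laps. An *$N$-block* is a time interval during which $\phi_1$ gains $2\pi(N+1)$. Every heading then gains between $2\pi N$ and $2\pi(N+2)$. By (14), with $Q$ taken at the start of the block,
$$\text{area lost in a block}\le\pi(N+2)Q.\tag{16}$$
In particular, a block that starts with $\pi(N+2)\sigma<1$ ends before $T$.

#### 3.2.1 The polygon becomes nearly round

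**Lemma 3.2.** For every $\varepsilon>0$, the following holds for all sufficiently small $\sigma_1>0$. If $\sigma(0)\le\sigma_1$, there is $t_a<T$ with $\sigma(t_a)\le\sigma(0)$ such that $L^2/A\le4\pi+2\varepsilon$ on every interval $[t_a,t]$ on which $\sigma\le\sigma_1$.

*Proof.* We choose $N$ large and then $\sigma_1$ small. Consider a block that starts with $\sigma\le\sigma_1$ and $L^2/A\ge4\pi+\varepsilon$. Let $K_0\supset K_1$ be its first and last regions. The symbols $L,A,D,Q,\sigma$ refer to $K_0$.

Put the origin at the centroid of $K_0$. The width of $K_0$ in direction $\nu(\psi)$ is then at most $3h_{K_0}(\psi)$. So a cap of depth $\alpha h_{K_0}(\psi)$ contains a copy of $K_0$ scaled by $\alpha/3$. By (16),
$$h_{K_1}\ge\Big(1-3\sqrt{\pi(N+2)\sigma}\Big)h_{K_0}.$$

*Averaging one trajectory.* Fix $i$. Parametrize the first $N$ laps of agent $i$ by its heading, as $P(\psi)$ with $\psi_0\le\psi\le\psi_0+2\pi N$. The radius of curvature of this path is $\rho=1/\omega_i$, and $P\cdot\nu$ lies between $h_{K_1}$ and $h_{K_0}$.

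Average the laps by setting $\bar P(\psi)=N^{-1}\sum_{j=0}^{N-1}P(\psi+2\pi j)$. This arc turns through $2\pi$, and its radius of curvature $\bar\rho$ is the same average of $\rho$. Its endpoints differ by a vector in $N^{-1}(K_0-K_0)$. Close it by inserting one straight segment at the appropriate heading. The result bounds a convex body $\tilde K$, and comparison of support functions gives
$$(1-\beta)K_0\subset\tilde K\subset(1+\beta)K_0,\qquad \beta=\frac3N+3\sqrt{\pi(N+2)\sigma}.$$

Smooth the support function of $\tilde K$ by convolution. By Jensen's inequality, the total squared curvature of the smoothed boundary is at most
$$\int\frac{d\psi}{\bar\rho}\le\frac1N\int\frac{d\psi}\rho\le\frac1N\int_{\rm block}\omega_i^2\,dt .$$
Apply Lemma A.1 to the smoothed boundary. For small $\beta$ we obtain $c=c(\varepsilon)>0$ such that, for every $i$,
$$\frac12\int_{\rm block}\omega_i^2dt\ \ge\ J:=(1+c)\frac{\pi NL}{2A}.$$

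*Effect of the block.* By (14), a side of length $d_i$ ends with length at most $d_i/(1+Jd_i)$. Therefore both $\log L$ and $\log D$ fall by at least
$$\frac{JQ}{L(1+JD)}=\frac{1+c}{1+JD}\cdot\frac{\pi NQ}{2A}.$$
Here $JD=O(N\sigma)$. By (16), $\log A$ falls by at most $-\log(1-\pi(N+2)Q/A)$.

For large $N$ and small $\sigma_1$, each of $\log L$ and $\log D$ thus falls by at least $\frac12+\frac c4$ times the fall of $\log A$. So $\sigma$ decreases over the block, and $\log(L^2/A)$ falls by at least $c/2$ times the fall of $\log A$.

Now run consecutive blocks from time 0. They cannot accumulate before $T$, and $A\to0$ at $T$. Hence some block starts with $L^2/A<4\pi+\varepsilon$. Let $t_a$ be the first such start.

During any block that starts with $\sigma\le\sigma_1$, the ratio $L^2/A$ grows by at most the factor $(1-\pi(N+2)\sigma_1)^{-1}$. If the ratio starts at or above $4\pi+\varepsilon$, it ends lower. For small $\sigma_1$ it therefore stays below $4\pi+2\varepsilon$. ∎

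#### 3.2.2 A curvature bound

A nearly round polygon may have very short sides on which $\omega_i$ is huge. The next bound does not depend on the spacing.

**Lemma 3.3.** There are absolute $\varepsilon,C>0$ with the following property. If $L^2/A\le4\pi+2\varepsilon$ on $[t_0,t_1]$ and $L(t_1)=L(t_0)/2$, then $\omega_i(t_1)\le C/L(t_1)$ for all $i$.

*Proof.* Scale so that $R=L/2\pi$ decreases from $1$ to $1/2$. Here $o(1)$ tends to zero with $\varepsilon$, uniformly in the polygon and in $n$. Let
$$z=\frac1\pi\int_0^{2\pi}h_K\,\nu\,d\psi$$
be the Steiner point of $K$. By Bonnesen's inequality, $\partial K$ is within $o(1)$ of the circle of radius $R$ about $z$. Consequently all $d_i$ and $\theta_i$ are $o(1)$.

*Step 1: the centre moves by $o(1)$.* For a unit vector $\zeta$, put $f=1+\zeta\cdot\nu\ge0$ and
$$F=\int_0^{2\pi} fh_K\,d\psi=L+\pi\zeta\cdot z .$$
For $\phi_i<\psi<\phi_{i+1}$ we have $\partial_th_K(\psi)=-\sin(\phi_{i+1}-\psi)$. Since $1-\cos\theta_i\ge d_i^2\omega_i^2/2$,
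$$-\dot F\ge\frac12\sum f(\phi_i)d_i^2\omega_i^2-o(1)|\dot L|.$$

Use $N$-blocks with $N\to\infty$ so slowly that $N\max\theta_i$ and $ND$ are $o(1)$. By (14) and (16), each $d_i$ and the area change by a factor $1-o(1)$ in a block.

With the origin at the block's initial centre, $h_i=R+o(1)$ throughout the block. Since $\frac d{dt}(p_i\cdot u_i)=1-h_i\omega_i$, the block lasts $(1+o(1))2\pi NR$. The integral $\int\nu(\phi_i)dt$ is a rotated displacement of agent $i$, so it is $O(1)$. By Cauchy–Schwarz,
$$\int_{\rm block}f(\phi_i)\omega_i^2dt\ge\frac{\big(\int f(\phi_i)\,d\phi_i\big)^2}{\int f(\phi_i)\,dt}=(1+o(1))\frac{2\pi N}{R}.$$
Together with (16), this shows that $F$ falls in a block by at least $(1-o(1))|\Delta A|/R-o(1)|\Delta L|$.

Sum over the blocks up to any $t\le t_1$. A last incomplete block contributes $o(1)$. Because $R=(1+o(1))\sqrt{A/\pi}$, the total fall of $F$ is at least $L(t_0)-L(t)-o(1)$. Thus $\zeta\cdot(z(t)-z(t_0))\le o(1)$ for every $\zeta$.

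*Step 2: a maximum principle.* Put the origin at $z(t_0)$. By Step 1 we can fix $\varepsilon$ so that, on $[t_0,t_1]$, both $|p_i|$ and $h_i$ are within $1/100$ of $R$, and $d_i,\theta_i\le1/100$. Then $|h_{i+1}-h_i|\le2\theta_i$.

From $\dot h_i=\omega_i\,p_i\cdot u_i$ and $h_{i+1}=h_i\cos\theta_i+(p_i\cdot u_i+d_i)\sin\theta_i$ we get
$$\dot h_i=\frac{\cos\theta_i}{d_i}(h_{i+1}-h_i)+\gamma_ih_{i+1}-\sin\theta_i .$$
Let $g_i=h_i-\frac14\in[\frac15,1]$ and $Z_i=\omega_i/g_i$. With (15), this gives
$$\dot Z_i=c_i(Z_{i+1}-Z_i)+\frac{Z_i}{g_i}\big(\sin\theta_i-\gamma_i(h_{i+1}-g_i)\big),\qquad c_i=\frac{g_{i+1}\cos\theta_i}{g_id_i}.$$
Now $h_{i+1}-g_i\ge1/5$ and $\gamma_i\ge d_i\omega_i^2/2$. Therefore
$$\dot Z_i\le c_i(Z_{i+1}-Z_i)+d_iZ_i\big(Z_i-Z_i^2/50\big).\tag{17}$$

Take the cutoff $\chi_i=\frac34-|p_i|^2$. It is negative at $t_0$ and exceeds $2/5$ at $t_1$. We have
$$\dot\chi_i=-2p_i\cdot u_i,\qquad \chi_{i+1}-\chi_i=-d_i(2p_i\cdot u_i+d_i).$$
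Since $c_id_i=1+O(\theta_i)$ and $\theta_i\le2d_iZ_i$, it follows that
$$|\chi_{i+1}-\chi_i|\le3d_i,\qquad |\dot\chi_i-c_i(\chi_{i+1}-\chi_i)|\le Cd_i(1+Z_i).$$

Suppose $\max_i\chi_iZ_i$ reaches a level $B>30$ for the first time, at index $i$. If $\chi_{i+1}<\chi_i/2$, then $\chi_i\le6d_i$ and $\chi_iZ_i\le30$, which is impossible. So $\chi_{i+1}\ge\chi_i/2$ and $Z_{i+1}\le Z_i\chi_i/\chi_{i+1}$. By (17),
$$\begin{aligned}\frac d{dt}\log(\chi_iZ_i)&\le\frac{\dot\chi_i-c_i(\chi_{i+1}-\chi_i)}{\chi_i}+\frac{c_i(\chi_{i+1}-\chi_i)^2}{\chi_i\chi_{i+1}}+d_i\Big(Z_i-\frac{Z_i^2}{50}\Big)\\&\le\frac{d_i}{\chi_i^2}\Big(C+CB-\frac{B^2}{50}\Big).\end{aligned}$$
For a large absolute $B$ this is negative, a contradiction. Hence $\omega_i(t_1)\le5B/2$. ∎

#### 3.2.3 The spacing becomes uniform

**Theorem 3.4.** There is an absolute $\delta_0>0$ with the following property. If the longest side of a convex initial polygon is at most $\delta_0$ times its inradius, then $E\to0$ as $t\to T$. That is, the shape converges to the regular $n$-gon.

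*Proof.* Take $\varepsilon$ small, and then $\sigma_1$ small, so that Lemmas 3.2 and 3.3 apply. Choose $\delta_0$ so that $\sigma(0)\le\sigma_1/10$. Let $t_a$ be as in Lemma 3.2, and define $t_b$ by $L(t_b)=L(t_a)/2$.

After $t_a$ we work while $\sigma\le\sigma_1$. On $[t_a,t_b]$ the ratio $D/L$ at most doubles. From $t_b$ on, Lemma 3.3 gives $\omega_i\le C/L$. Since $\gamma_i\le d_i\omega_i^2$ and $\sum d_i\gamma_i=-\dot L$,
$$\sum\gamma_i(t_b)\le\frac C{L(t_b)},\qquad \int_{t_b}^t\sum\gamma_i^2\le\int_{t_b}^t\frac{C|\dot L|}{L^2}\le\frac C{L(t)}.$$

The second identity in (15) implies
$$\omega_i^2-\omega_{i+1}^2\le-2\dot\gamma_i+2\gamma_i^2 .$$
Sum this along the cycle from any $i$ to any $j$, and integrate. By (14), all reciprocal side lengths gain nearly the same amount:
$$\frac1{d_i(t)}-\frac1{d_i(t_b)}\le\frac1{d_j(t)}-\frac1{d_j(t_b)}+\frac C{L(t)}.$$
Taking for $j$ the longest side at time $t$ gives
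$$\frac{D(t)}{d_i(t)}\le\frac{D(t)}{D(t_b)}\Big(\frac{D(t_b)}{d_i(t_b)}-1\Big)+1+C\sigma_1.\tag{18}$$

We may assume $C\sigma_1\le1$. The right side of (18) is then at most $2D(t_b)/d_i(t_b)$. Inverting and summing over $i$ gives
$$\frac{D(t)}{L(t)}\le2\frac{D(t_b)}{L(t_b)}\le4\frac{D(t_a)}{L(t_a)}.$$
Since $\sigma=(D/L)(L^2/A)$, we get $\sigma\le5\sigma(t_a)\le\sigma_1/2$. By continuity, $\sigma\le\sigma_1$ holds on all of $[t_a,T)$, and so do the estimates above.

It remains to enter the neighbourhood of Lemma 2.1. Let $o(1)$ now tend to zero with $\varepsilon$ and $\sigma_1$. As $t\to T$, the first term in (18) vanishes. So $\ell_i=1+o(1)$ on some interval $[t_c,T)$. There $\theta_i=o(1)$ as well, and
$$-\frac d{dt}L^2\ge(1-o(1))\frac{4\pi^2L}n\langle a^2\rangle,\qquad -4\pi\dot A\le4\pi^2D=(1+o(1))\frac{4\pi^2L}n.$$

Integrate up to $T$ and use $L^2\le(1+o(1))4\pi A$ at $t_c$. This yields a time at which $\|a-1\|^2=\langle a^2\rangle-1=o(1)$. At that time $E=o(1)$. Also $n\ge L/D\ge4\pi/\sigma_1$. For small absolute $\varepsilon$ and $\sigma_1$, Lemma 2.1 applies with $\mu=0$. ∎

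**Remark 3.1.** No bound on the aspect ratio or on ratios of side lengths is assumed. For example, place $n$ agents independently and uniformly on the boundary of a convex body, and number them in order along it. Their shape becomes regular with probability tending to 1 as $n\to\infty$.

### 3.3 Thin polygons flatten

Convexity alone does not imply the conclusion of Theorem 3.4, however large $n$ is.

**Theorem 3.5.** For every $n\ge3$ there is $\epsilon_n>0$ such that every convex initial $n$-gon with $A/L^2\le\epsilon_n$ satisfies $A/L^2\to0$ as $t\to T$.

*Proof.* Constants now depend on $n$. Scale so that $L(0)=1$ and $A(0)=\epsilon$, with $\epsilon$ small. We find $t_2<T$ such that
$$A/L^2\le\sqrt\epsilon\ \text{ on }[0,t_2],\qquad A/L^2\le\epsilon/2\ \text{ at }t_2.\tag{19}$$
Iterating (19) proves the theorem. The successive times tend to $T$, because $A/L^2$ is positive and continuous before $T$.

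*Step 1: two sides come to dominate.* Let $\Lambda=\epsilon^{-1/(4n+4)}$. One of the $n+1$ intervals $(\Lambda^{-j-1},\Lambda^{-j}]$, $0\le j\le n$, contains no initial side length. Call it $(\delta,\Lambda\delta]$. Then $\delta\ge\epsilon^{1/4}$. The longest side lies in the interval with $j=0$, so it exceeds $\Lambda\delta$.

Call a side *long* while its length exceeds $\delta$, and *short* otherwise. Let $t_1$ be the first time at which at most two sides are long. We claim that the longest side at $t_1$ has length $l\ge\Lambda\delta/2$.

This is clear if $t_1=0$. Otherwise three sides are long throughout $[0,t_1)$. The polygon stays in a fixed strip of width $C\epsilon$, so these sides are within an angle $C\epsilon^{3/4}$ of its axis. Two of them point the same way. The polygon therefore turns by at most $C\epsilon^{3/4}$ from one of these two, say side $i$, to the other. Both $\theta_i$ and the total change of $\phi_i$ are then $O(\epsilon^{3/4})$. By (14), $d_i(t_1)\ge d_i(0)/2\ge\Lambda\delta/2$.

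*Step 2: the area collapses.* Let $i,j$ be the two longest sides at $t_1$. By closure, both have length at least $l-n\delta$. Sides shrink at rate at most 2, so both remain at least $l/2$ until $t_2=t_1+l/8$. In particular $t_2<T$, by Theorem 3.1.

Let $\Theta=\sum_{k\ne i,j}\theta_k$. A short side can have $\theta_k\ge1/n$ only for a total time $C\delta$. So $\Theta\le1$ on $[t_1,t_2]$ outside a set of measure $C\delta$. When $\Theta\le1$, the identity $(\pi-\theta_i)+(\pi-\theta_j)=\Theta$ and (14) give
$$-\dot A\ge\frac l4(\sin\theta_i+\sin\theta_j)\ge\frac{l\,\Theta}8 .$$

At such times every heading is within $2\Theta$ of $\phi_i$ modulo $\pi$. The short sides have components at most $2\delta\Theta$ perpendicular to $u_i$. By closure, side $j$ has such a component at most $2n\delta\Theta$. Hence $A\le Cl\delta\Theta$, and $-\dot A\ge cA/\delta$.

It follows that $A(t_2)\le\epsilon e^{-c\Lambda}$. Since $L\ge l\ge\epsilon^{1/4}$ up to $t_2$, (19) holds for small $\epsilon$. ∎

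**Remark 3.2.** For large $n$, the regular and the flat ending thus both occur on nonempty open sets of convex polygons. Our results are planar, we have not computed the constants, and for non-convex curves we assume equal spacing. Richardson's conjecture that uniformly random points in a cube become regular with probability tending to one (see [9, 13]) is not settled here.

## Appendix A. About plane curves

### A.1 Curve shortening

By Gage–Hamilton [8] and Grayson [10], the curve shortening flow of a smooth simple closed curve stays smooth and simple until it shrinks to a point at a finite time $\hat T$. Its length satisfies $\mathcal L^2\sim8\pi^2(\hat T-\hat t)$. After rescaling to length $2\pi$, its curvature $\kappa$ tends uniformly to 1.

Put $d\tau=(2\pi/\mathcal L)^2d\hat t$, so that $\tau$ runs over $[0,\infty)$. Measure the rescaled arc length $s$ from a point that moves normally, and put $v=\int_0^s(\kappa^2-M)\,ds$. Along normally moving points, the standard evolution equations read
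$$\kappa'=\kappa_{ss}+\kappa^3-M\kappa,\qquad s'=-v,\qquad(\log\mathcal L)'=-M.$$
These give (9).

### A.2 Convex curves

We use two classical facts [14]. The distance from the centroid of a plane convex body to a supporting line is at least a third of the corresponding width. Bonnesen's inequality states that $L^2-4\pi A\ge\pi^2(R_{\rm out}-r_{\rm in})^2$, where $R_{\rm out}$ and $r_{\rm in}$ are the circumradius and inradius.

Gage [6, 7] proved that every closed convex $C^2$ curve satisfies $\int\kappa^2ds\ge\pi L/A$. He also proved stability: if the ratio of the two sides tends to 1 along a uniformly bounded sequence of such curves enclosing area $\pi$, then the enclosed regions converge, after translation, to the unit disc. We need a version without the boundedness assumption.

**Lemma A.1.** For every $\varepsilon>0$ there is $c>0$ such that every smooth simple closed curve of positive curvature with $L^2/A\ge4\pi+\varepsilon$ satisfies $\int\kappa^2ds\ge(1+c)\pi L/A$.

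*Proof.* Otherwise there is a sequence of such curves with $(A/L)\int\kappa^2ds\to\pi$. By Gage's stability result, $L^2/A\to\infty$. Scale and rotate so that a diameter is $[0,1]\times\{0\}$. Then $A\to0$ and $L\to2$.

Let $\beta=1/20$, and let $w_1,w_2$ be the lengths of the vertical chords at $\beta$ and $1-\beta$. Convexity gives three facts:

- $A\ge(1-2\beta)(w_1+w_2)/2$;
- the slopes of the curve over $[\beta,1-\beta]$ tend to zero;
- the end cap cut off by the chord $w_j$ has height at most $w_j/(1-\beta)$.

On that cap the tangent direction $\psi$, taken modulo $\pi$, runs through $(o(1),\pi-o(1))$. Over this range $\int\kappa^{-1}\sin\psi\,d\psi$ is at most the height of the cap. Since $\int_0^\pi\sqrt{\sin\psi}\,d\psi\ge2$, Cauchy–Schwarz gives
$$\int_{\rm cap}\kappa^2ds\ge\frac{(4-o(1))(1-\beta)}{w_j}.$$
Adding the two caps yields $\liminf\,(A/L)\int\kappa^2ds\ge4(1-\beta)(1-2\beta)=3.42>\pi$, a contradiction. ∎
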